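\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Ball}{\mathsf{B}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\gen}{\mathrm{gen}}
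\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\mmse}{mmse}

\title{Finite Windows, Diffusions, and Long-Range Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The drift of a diffusion sampler is often a convolutional network, whose output at each site depends on a window of radius $r$. Montanari proved that a trained linear denoiser of this type fails on a particular Gaussian target with long-range correlations. We determine how far a window of radius $r$ can reach for arbitrary targets and arbitrary denoisers, on a $d$-dimensional torus of side $n$.

We prove three results. $(i)$~If the excess score matching loss is small, then the slightly smoothed target is close in Kullback--Leibler divergence to a field that is independent beyond distance $r^{1+d/2}n^{o(1)}$. Hence every target with long-range order has diverging loss unless $r\ge n^{2/(d+2)-o(1)}$. $(ii)$~The exponent is sharp: there are shift-invariant targets with long-range order that are sampled with vanishing loss, and vanishing total variation error, at $r=n^{2/(d+2)}\,\mathrm{polylog}(n)$. $(iii)$~In Montanari's Gaussian example, the total variation error tends to one precisely when the window covers a limiting fraction at most $0.603\ldots$ of the sites.
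\end{abstract}

\section{Introduction}

\subsection{Sampling with a finite window}

Suppose that we want to draw $x\sim\mu$, where $\mu$ is a probability distribution on $\R^V$ with finite second moment and $V=(\Z/n\Z)^d$. We write $N=n^d$, use the $\ell^\infty$ distance on $V$, and denote by $\Ball(i,r)$ the ball of radius $r$ around $i$. The isotropic stochastic localization scheme, which is the usual denoising diffusion in different coordinates \cite{Mon23}, is built on the observation process $Y_t=tx+W_t$. Here $W$ is a standard Brownian motion independent of $x$. For another standard Brownian motion $B$, this process solves
\begin{equation}\label{eq:SDE}
\de Y_t=m(Y_t;t)\,\de t+\de B_t,\qquad Y_0=0,\qquad m(y;t):=\E[x\,|\,Y_t=y].
\end{equation}
A sampler runs Eq.~\eqref{eq:SDE} with an approximate denoiser $\hat m$ in place of $m$. We say that $\hat m$ has \emph{window $r$} if each $\hat m_i(y;t)$ is a measurable function of $(y_{\Ball(i,r)},t)$. This includes networks of any depth and width with receptive radius $r$. The mean square error is minimized in this class by the \emph{trained denoiser}
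\begin{equation}
m^{(r)}_i(y;t):=\E\big[x_i\,\big|\,Y_{t,\Ball(i,r)}=y_{\Ball(i,r)}\big].
\end{equation}
If $\hat Y$ is the diffusion with drift $m^{(r)}$, we let $\mu_r^{\gen}$ be the law of its output $\limsup_{t\to\infty}m^{(r)}(\hat Y_t;t)$, taken coordinatewise. (We use $\mu_r^{\gen}$ only for binary and Gaussian targets.)

Our starting point is \cite[Proposition 7.1]{Mon23}, which concerns $d=1$ and $\mu=\normal(0,I+\alpha\one\one^{\sf T})$. It states that $W_2(\mu,\mu_r^{\gen})\ge\sqrt{n\alpha}/2$ if $2r+1\le n/8$ and $n\alpha\ge4$, and that $\|\mu-\mu_r^{\gen}\|_{\TV}\to1$ as $n\to\infty$ with $r$ fixed. The proof solves a linear equation in Fourier space. The generated correlation length in this example is linear in $r$, up to a logarithm.

We ask for the general law behind this example. How large must the window be for a target with long-range order, if nothing else is assumed about the target or the denoiser? The example suggests that $r$ has to be comparable to $n$. We show that the threshold for the training loss is instead
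\[
r=n^{2/(d+2)+o(1)},
\]
that is, $n^{2/3}$ for sequences and $n^{1/2}$ for images.

The rest of the introduction states the results, and Section~\ref{sec:Lit} compares them with earlier work. Section~\ref{sec:General} proves the general bound, and Section~\ref{sec:Codes} constructs targets that attain it. Section~\ref{sec:Cov} treats targets whose order is visible in the covariance, including the Gaussian example. Estimates on random codes are collected in Appendix~\ref{app:Codes}.

\subsection{The loss}

Let $P$ and $\hat P$ be the laws on $[0,T]$ of the observation process and of the sampler. As in \cite[Section 8]{Mon23}, we measure the quality of a denoiser by the Kullback--Leibler (KL) divergence between them. For bounded $\hat m$, Girsanov's theorem \cite[Chapter 7]{LS77} identifies it with the excess score matching loss:
\begin{equation}\label{eq:Girsanov}
D(P\|\hat P)=\frac12\int_0^T\E\|m(Y_t;t)-\hat m(Y_t;t)\|^2\,\de t.
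\end{equation}
The minimum of the right-hand side over all denoisers with window $r$ is attained at $m^{(r)}$, and equals
\begin{equation}\label{eq:Loss}
\cE_r(\mu;T):=\frac12\int_0^T\sum_{i\in V}e_i(t)\,\de t,\qquad
e_i(t):=\mmse(x_i|Y_{t,\Ball(i,r)})-\mmse(x_i|Y_t).
\end{equation}
Here $\mmse(X|Z):=\E\|X-\E[X|Z]\|^2$. Thus $\cE_r$ is the loss that remains with unlimited data and computation.

\subsection{The reach of a window}

\begin{definition}
A distribution on $\R^V$ is \emph{$\xi$-dependent} if $x_A$ and $x_{A'}$ are independent whenever $\dist(A,A')>\xi$. It is \emph{$(\alpha,\ell)$-ordered} if there are functions $\phi_i:\R^V\to[-1,1]$, $1$-Lipschitz in the sup norm, such that $\phi_i$ depends only on $x_{\Ball(i,\ell)}$ and
\[
\Cov\big(\phi_i(x),\phi_j(x)\big)\ge\alpha\qquad\text{for all }i,j\in V.
\]
\end{definition}

The Gaussian example is ordered with $\ell=0$ and $\phi_i(x)=\tanh x_i$. For distributions on $\{\pm1\}^V$ the Lipschitz condition is no restriction, since every function from a hypercube to $[-1,1]$ has such an extension.

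Our main theorem needs only a normalization of the target. Recall that $Y_T/T$ is $x$ plus Gaussian noise of variance $1/T$.

\begin{theorem}\label{thm:Main}
For all integers $d,L\ge1$ there is $C=C(d,L)$ with the following property. Let $\mu$ satisfy $\sum_i\Var(x_i)\le N$, and let $r\ge1$, $T\in[1,\infty)$, $\kappa\in(0,1/2]$. Then there is a $\xi$-dependent distribution $\nu$ such that
\begin{align}
\xi&=C\kappa^{-1}\,r^{1+d/2}\,\log(T/\kappa),\\
D\big(\Law(Y_T)\,\big\|\,\nu\big)&\le C\,\cE_r(\mu;T)+CN\kappa^{2L}\log(T/\kappa).
\end{align}
\end{theorem}

For $T$ polynomial in $n$, we may take $\kappa=n^{-\eta}$ with any fixed $\eta>0$, and the last term is negligible once $L$ is a large constant.

\begin{corollary}\label{cor:Lower}
For every $d\ge1$ and $\eta>0$ there are $c,C>0$ such that the following holds for $n\ge n_0(d,\eta,\alpha)$. If $\mu$ is $(\alpha,\ell)$-ordered and $\sum_i\Var(x_i)\le N$, then for all $r\ge1$ and $T\ge(\log n)^2$,
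\[
\cE_r(\mu;T)\ge c\alpha\Big(\frac{n}{\ell+r^{1+d/2}n^{\eta}}\Big)^d-C.
\]
In particular, the loss diverges if $\alpha,\eps>0$ are fixed, $\ell=o(n)$ and $r\le n^{2/(d+2)-\eps}$.
\end{corollary}

Both the threshold and the rate of divergence are sharp.

\begin{theorem}\label{thm:Sharp}
For every $d\ge1$ there is $C$ such that the following hold for $n\ge C$ and $(\log n)^2\le r\le n$.
\begin{enumerate}
\item[$(a)$] Let $\eps_{n,r}:=n(\log n)^{5/2}/r^{1+d/2}$, and assume $\eps_{n,r}\le1/C$. There is a shift-invariant, $(1/2,r)$-ordered distribution $\mu$ on $\{\pm1\}^V$ with
\[
D(\mu\|\mu_r^{\gen})\le\cE_r(\mu;\infty)\le C\eps_{n,r}.
\]
\item[$(b)$] There is a $(1/2,r)$-ordered distribution $\mu$ on $\{\pm1\}^V$ with
\[
\cE_r(\mu;\infty)\le C\big(1+n\sqrt{\log n}/r^{1+d/2}\big)^d.
\]
\end{enumerate}
\end{theorem}

In part $(a)$ the trained denoiser is convolutional, by shift invariance. If $\eps_{n,r}\to0$, Pinsker's inequality gives $\|\mu-\mu_r^{\gen}\|_{\TV}\to0$, and hence $W_2(\mu,\mu_r^{\gen})=o(\sqrt N)$. So long-range order alone does not force a window comparable to $n$. Below the threshold, take $r=\lfloor n^\gamma\rfloor$ with $0<\gamma<2/(d+2)$. Corollary~\ref{cor:Lower} and part $(b)$ show that the least loss among $(1/2,r)$-ordered binary targets is
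\[
\big(n/r^{1+d/2}\big)^d\,n^{o(1)}.
\]

\begin{remark}[Loss and output]
Theorem~\ref{thm:Main} and Corollary~\ref{cor:Lower} concern the divergence between paths. They do not assert that the output is far from $\mu$. Such an assertion is false for general denoisers, even at $r=1$ (Remark~\ref{rem:Heat}), and we do not determine the output threshold for trained denoisers on general targets. For the Gaussian example we determine it exactly (Proposition~\ref{prop:Gauss}).
\end{remark}

\section{Literature overview}\label{sec:Lit}

Locality of denoisers has been studied from several directions since \cite{Mon23}.
\begin{itemize}
\item \emph{Sufficient conditions.} Gottwald et al.\ \cite{GLMRT25} prove that the loss per site decays exponentially in $r$ for smooth, strongly log-concave Markov fields. Xi \cite{Xi26} controls generated patch marginals under a quasi-locality assumption on the exact dynamics.
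\item \emph{Conditional mutual information.} The closest work to Theorem~\ref{thm:Main} is by Hu, Liu, Zhang and Gao \cite{HLZG25}, who build on Sang and Hsieh \cite{SH25}. Assuming that conditional mutual information decays exponentially along the noising path, they reverse the noise by local channels. We borrow the idea of updating well-separated blocks by local Bayes kernels. Our hypothesis is the training loss alone, and the main issue for us is the number of layers of kernels. Liu et al.\ \cite{LOZHNG26} relate the times at which local denoising fails to the times at which a global label is chosen.
\item \emph{Range of generated correlations.} For the patch models of Kamb and Ganguli \cite{KG24}, an effective field theory \cite{NI26} gives a correlation length linear in the kernel size. Del Bono et al.\ \cite{DBCG26} show that local scores miss critical behavior. Najafgholizadeh and Afsharchi \cite{NA26} give obstructions to local generation under hard constraints.
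\item \emph{Masked diffusions.} Huang, Li and Montanari \cite{HLM26} characterize the success of bounded windows by point-to-set correlations, for a class of Gibbs measures on sparse random graphs.
\item \emph{Random codes.} Xun and Price \cite{XP26} prove query lower bounds using the fact that a random code of length $w$ passes from invisible to decodable within a range of noise levels of width about $w^{-1/2}$. Kou and Wang \cite{KW26} combine several codes with separated rates. We use the same fact, and arrange the thresholds in space. The resulting decoding wave is inspired by spatial coupling \cite{KRU11}.
\end{itemize}
To our knowledge, neither the bound $r^{1+d/2}$ nor a target attaining it has appeared before. For comparison, the partial derivatives of $m_i^{(r)}$ are bounded by one for binary targets, so the usual Gr\"onwall argument limits the speed of propagation only to order $r^{1+d}$.

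\section{A general bound on the range of dependence}\label{sec:General}

The idea is to simulate $Y$ by about $r^{d/2}$ rounds of block updates, each of range $O(r)$. In the middle of such a simulation, different sites are observed at different noise levels. The loss \eqref{eq:Loss} says nothing directly about these inhomogeneous observations, and Lemma~\ref{lem:Shell} closes this gap. In this section $C$ depends only on $d$ and $L$.

\subsection{An information identity}

Fix $A\subseteq V$ and $0\le s<t$, and put $\omega_A=(Y_{u,A})_{s\le u\le t}$. Let $\cN\subseteq\cG$ be $\sigma$-algebras such that $Y_{s,A}$ is $\cN$-measurable and the increments of $W_A$ after time $s$ are independent of $(x,\cG)$. Duncan's theorem \cite{Dun70,GSV05}, applied conditionally, states that
\[
I(x;\omega_A|\cN)=\frac12\int_s^t\mmse(x_A|\cN,Y_{u,A})\,\de u,
\]
and likewise for $\cG$. By the chain rule, $I(\omega_A;\cG|\cN)=I(x;\omega_A|\cN)-I(x;\omega_A|\cG)$. Therefore
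\begin{equation}\label{eq:Duncan}
I(\omega_A;\cG|\cN)=\frac12\int_s^t\E\big\|\E[x_A|\cG,Y_{u,A}]-\E[x_A|\cN,Y_{u,A}]\big\|^2\,\de u.
\end{equation}
Here and below we use that, when each coordinate of $Y$ is observed up to a deterministic time, the last observed values are sufficient for $x$.

\subsection{Extrapolation across noise levels}

Let $A,S_1,\dots,S_L$ be disjoint subsets of a set $Q\subseteq V$ with $|Q|\le v$. Let $0<s<t\le(1+\kappa/\sqrt v)s$, and let $\sigma\in[s,t]^V$ be a vector of times with $\sigma_i=s$ on $\bigcup_kS_k$. For $J\subseteq[L]$, obtain $\sigma^J$ from $\sigma$ by raising the times on $\bigcup_{k\in J}S_k$ to $t$. Define
\begin{equation}\label{eq:Delta}
Y^J:=(Y_{\sigma_i^J,i})_{i\in V},\qquad
\Delta_J:=\E\big\|\E[x_A|Y^J]-\E[x_A|Y_Q^J]\big\|^2.
\end{equation}

\begin{lemma}\label{lem:Shell}
For every target $\mu$,
\[
\Delta_\emptyset\le2^{L+3}\sum_{J\ne\emptyset}\Delta_J+C\kappa^{2L}\,\frac{|A|}{s}.
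\]
\end{lemma}

\begin{proof}
Let $P_J$ be the joint law of $(x,z)$, where $z_i=Y_i^J/\sigma_i^J$. Expectations are under $P_\emptyset$. With $\delta=t/s-1$, we have
\[
\frac{\de P_J}{\de P_\emptyset}=\rho_J:=\prod_{k\in J}\rho_k,\qquad
\rho_k:=(1+\delta)^{|S_k|/2}\exp\Big\{-\frac{\delta s}{2}\|z_{S_k}-x_{S_k}\|^2\Big\}.
\]

\emph{Moments.} For some $q\le v$ and a chi-squared variable $\chi_q^2$,
\[
\log\rho_J=\frac q2\big(\log(1+\delta)-\delta\big)-\frac\delta2(\chi_q^2-q).
\]
Since $\delta\sqrt q\le\kappa$, we get $\|\log\rho_J\|_p\le C_p\kappa$ for each $p\ge1$. Also
$\E\rho_J^p=(1+\delta)^{pq/2}(1+p\delta)^{-q/2}\le e^{p^2\kappa^2/4}$. The inequality $|\rho-1|\le(1+\rho)|\log\rho|$ and Cauchy--Schwarz give
\begin{equation}\label{eq:Moments}
\|\rho_J-1\|_p\le C_p\kappa.
\end{equation}

\emph{Two replicas.} Draw $z_Q$ under $P_\emptyset$. Given $z_Q$, draw two independent copies $(x,z)$ and $(x',z')$ from the conditional law, so that $z'_Q=z_Q$. Primes denote evaluation on the second copy. Set
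\[
Z_J=\E[\rho_J|z],\qquad\bar Z_J=\E[\rho_J|z_Q],\qquad
\Gamma_J=\E\big[(x_A-x'_A)\rho_J\rho'_J\,\big|\,z,z'\big].
\]
Let $f_J(z)$ be the posterior mean of $x_A$ under $P_J$. Bayes' rule gives $\Gamma_J=Z_JZ'_J(f_J(z)-f_J(z'))$. If the replicas were drawn under $P_J$ instead, the law of $(z,z')$ would have density $Z_JZ'_J/\bar Z_J$, and the mean of $\|f_J(z)-f_J(z')\|^2$ would be $2\Delta_J$. Hence
\begin{equation}\label{eq:Replica}
2\Delta_J=\E\,\frac{\|\Gamma_J\|^2}{Z_JZ'_J\bar Z_J}.
\end{equation}

\emph{Inclusion--exclusion.} We have
\[
\Xi:=\sum_{J\subseteq[L]}(-1)^{|J|}\Gamma_J
=\E\Big[(x_A-x'_A)\prod_{k=1}^L(1-\rho_k\rho'_k)\,\Big|\,z,z'\Big].
\]
Both $x_A-z_A$ and $x'_A-z_A$ are centered Gaussian vectors with covariance at most $I/s$. Thus $\E\|x_A-x'_A\|^4\le C|A|^2/s^2$. By \eqref{eq:Moments}, $\|1-\rho_k\rho'_k\|_{4L}\le C\kappa$. The inequalities of Jensen and H\"older now yield $\E\|\Xi\|^2\le C\kappa^{2L}|A|/s$.

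Let $G$ be the event that $Z_J,Z'_J,\bar Z_J\le2$ for all $J$. By \eqref{eq:Moments}, Jensen and Markov, $\prob(G^c)\le C\kappa^{4L}$. By Cauchy--Schwarz, $\E[\|\Gamma_\emptyset\|^2;G^c]\le C\kappa^{2L}|A|/s$. On the other hand, \eqref{eq:Replica} gives $\E[\|\Gamma_J\|^2;G]\le16\Delta_J$. Finally, $\Gamma_\emptyset$ is a signed sum of the $2^L$ vectors $\Xi$ and $(\Gamma_J)_{J\ne\emptyset}$, so
\[
2\Delta_\emptyset=\E\|\Gamma_\emptyset\|^2
\le2^L\Big(\E\|\Xi\|^2+16\sum_{J\ne\emptyset}\Delta_J\Big)+\E[\|\Gamma_\emptyset\|^2;G^c].\qedhere
\]
\end{proof}

\subsection{One time step}

We may assume $n\ge4Lr$. Otherwise $\xi\ge n$ for a suitable $C$, and every distribution is $\xi$-dependent.

Split $\Z/n\Z$ into intervals with lengths in $[4Lr,8Lr)$, and color them with three colors so that distinct adjacent intervals get different colors. Taking products partitions $V$ into \emph{blocks} with $3^d$ colors. Two blocks of the same color are at distance greater than $4Lr$.

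Order the colors and fix one of them. Let $A_1,\dots,A_M$ be its blocks, and let $R$ be the union of the blocks of earlier colors. Define $R_j=R\cup A_1\cup\dots\cup A_{j-1}$ and
\[
S_{j,k}=\{i:2r(k-1)<\dist(i,A_j)\le2rk\},\qquad Q_j=A_j\cup S_{j,1}\cup\dots\cup S_{j,L}.
\]
The sets $Q_j$ are pairwise disjoint and have size at most $v:=(12Lr)^d$.

Fix $0<s<t\le(1+\kappa/\sqrt v)s$, and write $\omega_i=(Y_{u,i})_{s\le u\le t}$. For $F$ disjoint from $A_j$, put
\[
\cI_j(F):=I\big(\omega_{A_j};\,Y_s,\omega_F\,\big|\,Y_{s,Q_j},\omega_{F\cap Q_j}\big).
\]
This is the KL cost of advancing $A_j$ using only the data in $Q_j$, when the sites in $F$ have already been advanced. Let $\cE[s,t]:=\cE_r(\mu;t)-\cE_r(\mu;s)$.

\begin{lemma}\label{lem:Step}
We have
\[
\sum_{j=1}^M\cI_j(R_j)\le2^{2L+3}\,\cE[s,t]+CN\kappa^{2L}\,\frac{t-s}{s}.
\]
\end{lemma}

\begin{proof}
For $J\subseteq[L]$ write $S_j^J=\bigcup_{k\in J}S_{j,k}$ and $S^J=\bigcup_jS_j^J$. We first show that
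\begin{equation}\label{eq:Shield}
\sum_j\cI_j(R_j\cup S_j^J)\le\cE[s,t]\qquad\text{for }J\ne\emptyset.
\end{equation}
Let $\hat m$ be a bounded denoiser with window $r$. Let $P$ be the law of $\omega$, and let $\hat P$ be the law on $[s,t]$ of the diffusion with drift $\hat m$ started from $\Law(Y_s)$. Given the starting point, the density of $\hat P$ with respect to independent Brownian motions is
\[
\prod_{i\in V}\exp\Big\{\int_s^t\hat m_i\,\de\omega_i-\frac12\int_s^t\hat m_i^2\,\de u\Big\}.
\]
The $i$-th factor depends only on $\omega_{\Ball(i,r)}$. No ball of radius $r$ meets both the inside and the outside of a shell $S_{j,k}$. The set $F_j:=R_j\cup S^J$ contains such a shell. Hence, under $\hat P$, the law of $\omega_{A_j}$ given $(Y_s,\omega_{F_j})$ depends only on $(Y_{s,Q_j},\omega_{F_j\cap Q_j})$.

Apply the chain rule to $D(P\|\hat P)$, revealing in order $Y_s$, $\omega_{R\cup S^J}$, $\omega_{A_1},\dots,\omega_{A_M}$, and then the remaining paths. The term for $A_j$ is the expected divergence of $P(\omega_{A_j}\in\cdot\,|Y_s,\omega_{F_j})$ from a kernel that depends only on the data in $Q_j$. The minimum over all such kernels is $\cI_j(F_j)$. All other terms are nonnegative, so $\sum_j\cI_j(F_j)\le D(P\|\hat P)$.

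Now take for $\hat m$ the truncation of $m^{(r)}$ at a level tending to infinity. By \eqref{eq:Girsanov} on $[s,t]$ and dominated convergence, $D(P\|\hat P)\to\cE[s,t]$. The set $R_j\cup S_j^J$ is contained in $F_j$ and has the same intersection with $Q_j$, so $\cI_j(R_j\cup S_j^J)\le\cI_j(F_j)$. This proves \eqref{eq:Shield}.

For $u\in[s,t]$, let $\Delta_{j,J}(u)$ be the quantity \eqref{eq:Delta} for $A=A_j$, $Q=Q_j$ and $S_k=S_{j,k}\setminus R_j$, with $\sigma$ equal to $u$ on $A_j$, to $t$ on $R_j$, and to $s$ elsewhere. By \eqref{eq:Duncan},
\[
\cI_j(R_j\cup S_j^J)=\frac12\int_s^t\Delta_{j,J}(u)\,\de u\qquad\text{for all }J\subseteq[L].
\]
Integrating Lemma~\ref{lem:Shell} over $u$ gives
\[
\cI_j(R_j)\le2^{L+3}\sum_{J\ne\emptyset}\cI_j(R_j\cup S_j^J)+C|A_j|\kappa^{2L}\,\frac{t-s}{s}.
\]
Sum over $j$ and use \eqref{eq:Shield}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:Main}}

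Set $t_0=\kappa^{2L}$ and $t_{k+1}=\min\{(1+\kappa/\sqrt v)t_k,T\}$. This sequence reaches $T$ after
\[
K\le C\kappa^{-1}\sqrt v\,\log(T/\kappa)
\]
steps, and $\sum_k(t_{k+1}-t_k)/t_k\le C\log(T/\kappa)$.

Define a process $\tilde Y$ as follows. Start from the product law $\tilde Y_{t_0}\sim\normal(t_0\E x,t_0I)$. In each interval $[s,t]=[t_k,t_{k+1}]$, go through the colors in order. For each block $A_j$ of the current color, draw its path from the true conditional law of $\omega_{A_j}$ given $(Y_{s,Q_j},\omega_{R\cap Q_j})$, evaluated at the data generated so far. Each draw uses a fresh independent random variable attached to its block. Let $\nu=\Law(\tilde Y_T)$.

There are $3^dK$ rounds. In each round, the new data at a site depend only on old data and fresh variables within distance $10Lr$. Sets at distance greater than $20Lr\cdot3^dK$ therefore use disjoint families of independent variables. Since $\sqrt v\le Cr^{d/2}$, the law $\nu$ is $\xi$-dependent with $\xi$ as stated.

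By convexity, $D(\Law(Y_{t_0})\|\Law(\tilde Y_{t_0}))\le t_0\E\|x-\E x\|^2/2\le Nt_0/2$. The process $Y$ is Markov, and $R_j\cap Q_j=R\cap Q_j$. So in the chain rule for the divergence between the paths of $Y$ and $\tilde Y$, the update of $A_j$ contributes exactly $\cI_j(R_j)$. Data processing and Lemma~\ref{lem:Step} give
\[
D\big(\Law(Y_T)\|\nu\big)\le\frac{N\kappa^{2L}}2+3^d2^{2L+3}\,\cE_r(\mu;T)+CN\kappa^{2L}\log(T/\kappa).
\]
This proves the theorem. \qed

\subsection{Proof of Corollary \ref{cor:Lower}}

The loss increases with $T$, so take $T=(\log n)^2$. Apply Theorem~\ref{thm:Main} with $\kappa=n^{-\eta/2}$ and $L=\lceil2d/\eta\rceil$. For large $n$, the resulting $\nu$ is $\xi$-dependent with $\xi=r^{1+d/2}n^\eta$, and $D(\Law(Y_T)\|\nu)\le C\cE_r(\mu;T)+1$.

Choose $M=\lfloor n/\lceil2\ell+\xi+1\rceil\rfloor^d$ sites $i_1,\dots,i_M$ at mutual distances greater than $2\ell+\xi$. Then $M\ge c(n/(\ell+\xi))^d-1$, and there is nothing to prove if $M=0$. Let $U_j=\phi_{i_j}(Y_T/T)$ and $\bar U=M^{-1}\sum_jU_j$. The average of the $\phi_{i_j}(x)$ has variance at least $\alpha$. Its mean square distance from $\bar U$ is at most $\E\|W_T/T\|_\infty^2\le C(\log N)/T\le\alpha/4$. Thus $\Var(\bar U)\ge\alpha/4$.

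Let $\pi$ be the joint law of $(U_j)$, and let $\pi^\otimes$ be the product of its marginals. Under $\pi^\otimes$, Hoeffding's lemma shows that $\bar U$ is sub-Gaussian with variance proxy $1/M$. Hence $\E_{\pi^\otimes}\exp\{M(\bar U-\E\bar U)^2/4\}\le\sqrt2$. The variational formula for the KL divergence gives
\[
D(\pi\|\pi^\otimes)\ge\alpha M/16-\log\sqrt2.
\]
The law of $(U_j)$ under $\nu$ is a product, and $\pi^\otimes$ minimizes $D(\pi\|\cdot)$ among products. So $D(\pi\|\pi^\otimes)\le C\cE_r(\mu;T)+1$, and the claim follows. \qed

\section{The role of the target: Order carried by random codes}\label{sec:Codes}

We now prove Theorem~\ref{thm:Sharp}. A global label is written into every block by means of a random code. Each code looks like independent signs before a threshold time, and can be decoded shortly after it. The thresholds increase with the distance from a seed. By the time a block needs the label, it can read it from a neighbor. There is room for about $r^{d/2}$ distinct thresholds, so the label travels a distance of about $r^{1+d/2}$.

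In this section and in Appendix~\ref{app:Codes}, constants depend only on $d$, and $n$ is large.

\subsection{The construction}

Let $b=\lfloor r/8\rfloor$ and $q=\lfloor n/b\rfloor\ge8$. Split $\Z/n\Z$ into $q$ intervals with lengths in $[b,2b)$. Their products are blocks, indexed by $(\Z/q\Z)^d$. For a small constant $c_1>0$, set
\[
K=\Big\lfloor c_1\sqrt{b^d/\log N}\Big\rfloor,\qquad t_j=1+\frac jK.
\]
Some blocks are designated as \emph{seeds}. Let $h(A)$ be the $\ell^\infty$ distance in $(\Z/q\Z)^d$ from the block $A$ to the nearest seed. The seeds will be chosen so that $h\le K$.

Let $\sI(t)$ be the mutual information between a uniform sign $X$ and $tX+\sqrt tG$, with $G$ an independent standard normal. For each block $A$ and each $\tau\in[K]$, take a list $\mathcal C_{A,\tau}$ of
\[
M_{A,\tau}=\big\lceil\exp\{|A|\,\sI(t_{\tau+h(A)})\}\big\rceil
\]
words in $\{\pm1\}^A$. To sample $x\sim\mu$, first draw a label $\theta=(a,\tau)\in V\times[K]$ from a prior specified below. Then, independently for each $A$, write a uniformly chosen word of $\mathcal C_{A,\tau}$ on the translate $A+a$. We call $A+a$ a \emph{cell}, and $\tau+h(A)\in[2K]$ its \emph{level}.

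Divide time into the stages
\[
\mathcal T_0=\big[0,1+\tfrac1{2K}\big),\qquad
\mathcal T_k=\big[t_k-\tfrac1{2K},t_k+\tfrac1{2K}\big)\ \ (1\le k\le2K),\qquad
\mathcal T_{2K+1}=\big[3+\tfrac1{2K},\infty\big).
\]
The \emph{$k$-th reduced model} is obtained by replacing the words in all cells of level greater than $k$ by independent uniform signs. Let $F_{i,k}$ be the event, determined by $\theta$, that $\Ball(i,r)$ contains a cell of level less than $k$.

\begin{lemma}\label{lem:Codes}
For any prior on $\theta$, the lists can be chosen so that the following hold for all $i\in V$, $0\le k\le2K+1$ and $t\in\mathcal T_k$.
\begin{enumerate}
\item[$(i)$] The laws of $(\theta,x_i,Y_t)$ in the original model and in the $k$-th reduced model are within $N^{-3}$ in total variation.
\item[$(ii)$] There is a randomized function $\hat\theta_i$ of $Y_{t,\Ball(i,r)}$ which, outside an event of probability at most $N^{-3}$, equals $\theta$ on $F_{i,k}$ and equals a symbol $*$ on $F_{i,k}^c$.
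\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:Codes}. We record three consequences, which are common to both parts of the theorem.

\paragraph{Order.} The event $F_{i,2K+1}$ always holds. So $\tau$ can be recovered from $x_{\Ball(i,r)}$ with error probability at most $N^{-3}$, and the optimal estimator $\hat\tau_i$ can be taken deterministic. With $\phi_i=(-1)^{\hat\tau_i}$, all covariances equal $\Var((-1)^\tau)+O(N^{-3})$. Both priors below have $|\E(-1)^\tau|\le1/4$. Hence $\mu$ is $(1/2,r)$-ordered.

\paragraph{Reduction.} Since $e_i(t)\le\mmse(x_i|Y_{t,i})\le4e^{-t/2}$, times $t>10\log N$ contribute $O(1/N)$ to the loss. For $t\in\mathcal T_k$, passing to the $k$-th reduced model changes $e_i(t)$ by $O(N^{-3})$, and $\hat\theta_i$ errs there with probability at most $2N^{-3}$. Errors of order $N^{-3}$ at times $t\le10\log N$ also contribute $O(1/N)$ in total.

\paragraph{Comparison with an oracle.} Let $\hat m_i$ be any randomized function of $Y_{t,\Ball(i,r)}$. Let $m_i^\circ$ be the conditional mean of $x_i$ given $Y_t$ and any function of $\theta$. By orthogonality,
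\begin{equation}\label{eq:Oracle}
e_i(t)\le\E(x_i-\hat m_i)^2-\E(x_i-m_i^\circ)^2=\E(\hat m_i-m_i^\circ)^2.
\end{equation}
In the reduced model, $m_i^\theta:=\E[x_i|Y_t,\theta]$ depends only on $\theta$ and on the observations in the cell of $i$. It equals $\tanh Y_{t,i}$ if this cell has level greater than $k$. Given a local \emph{default rule} $g_i$, we will use the local estimator
\begin{equation}\label{eq:Estimator}
\hat m_i=m_i^{\hat\theta_i}\ \text{ if }\hat\theta_i\ne*,\qquad
\hat m_i=g_i(Y_t)\ \text{ if }\hat\theta_i=*.
\end{equation}

We also need a geometric fact. Cells have diameter less than $2b$, and a cell that is not a seed is adjacent to a cell of lower level. Therefore:
\begin{equation}\label{eq:Geometry}
\text{if a cell of level $<k$, or a non-seed cell of level $k$, meets $\Ball(i,4b)$, then $F_{i,k}$ holds.}
\end{equation}

\subsection{Fixed seeds: Proof of Theorem \ref{thm:Sharp}$(b)$}

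Take $a=0$ and $\tau$ uniform on $\{1,2\}$. The seeds are the $\lceil q/K\rceil^d$ blocks whose indices in $\{0,\dots,q-1\}^d$ have all coordinates divisible by $K$.

If $i$ is not in a seed, use \eqref{eq:Estimator} with $g_i(y)=\tanh y_i$. Off $F_{i,k}$, the cell of $i$ has level greater than $k$, by \eqref{eq:Geometry}. Hence $\hat m_i=m_i^\theta$ unless $\hat\theta_i$ errs, and \eqref{eq:Oracle} gives $e_i(t)=O(N^{-3})$.

For a seed $A$ we work in the original model. By \eqref{eq:Oracle} and \eqref{eq:Duncan},
\[
\frac12\int_0^\infty\sum_{i\in A}e_i(t)\,\de t
\le\frac12\int_0^\infty\E\big\|\E[x_A|Y_{t,A},\tau]-\E[x_A|Y_{t,A}]\big\|^2\de t\le H(\tau)=\log2.
\]
Thus $\cE_r(\mu;\infty)\le\lceil q/K\rceil^d\log2+O(1/N)$. Since $q/K\le Cn\sqrt{\log n}/r^{1+d/2}$, this is the claim. \qed

\subsection{A random seed: Proof of Theorem \ref{thm:Sharp}$(a)$}

A shift-invariant target has no distinguished site. We let a single seed appear at a random place and at a random stage. The waiting time will be much longer than the time the label needs to cross the torus.

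Let $A_0$ be the only seed, and let $p=10(\log N)/K$. Then
\begin{equation}\label{eq:qp}
qp\log N\le C\eps_{n,r}.
\end{equation}
By hypothesis we may assume $qp\le1$, so $p\le1/8$ and $h\le q\le K$. Let $a$ be uniform on $V$. Let $\tau$ be independent of $a$, with $\prob(\tau\ge k)=(1-p)^{k-1}$ for $k\in[K]$. Then $\mu$ is shift-invariant, $\prob(\tau=K)\le2N^{-10}$, and $|\E(-1)^\tau|\le p+2N^{-10}$.

Fix $t\in\mathcal T_k$ and work in the $k$-th reduced model. Write $\E_0$ for expectation when $x$ is uniform on $\{\pm1\}^V$. On $\{\tau<k\}$ the seed has level less than $k$, so \eqref{eq:Geometry} shows:
\begin{equation}\label{eq:Null}
\text{on $\{\tau<k\}\setminus F_{i,k}$, every cell that meets $\Ball(i,4b)$ consists of uniform signs.}
\end{equation}
For $k=0$ the reduced model is a product, and $e_i(t)=0$. For $k\ge K$ we have $\prob(\tau\ge k)\le2N^{-10}$. The default rule $\tanh y_i$ then gives $e_i(t)=O(N^{-3})$, by \eqref{eq:Oracle} and \eqref{eq:Null}. It remains to treat $1\le k<K$.

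\paragraph{The default rule.} For $a'\in V$, consider the prior with a uniform word of $\mathcal C_{A_0,k}$ on $A_0+a'$ and uniform signs elsewhere. Let $\Lambda_{a'}(y)$ be the likelihood ratio of $Y_t$ under this prior against the uniform prior. Write its posterior mean as $\tanh y+u_{a'}(y)$. Both $\Lambda_{a'}$ and $u_{a'}$ depend only on $y_{A_0+a'}$, and $u_{a',i}=0$ unless $i\in A_0+a'$.

Fix $i$, put $\lambda=p/((1-p)N)$, and define
\begin{align*}
X_i&=\lambda\sum_{a'\in V}\Lambda_{a'}u_{a',i},&
Z&=1+\lambda\sum_{a'\in V}\Lambda_{a'},\\
Z_i&=1+\lambda\sum_{a':\,i\in A_0+a'}\Lambda_{a'},&
Z_i^+&=1+\lambda\sum_{a':\,(A_0+a')\cap\Ball(i,2b)\ne\emptyset}\Lambda_{a'}.
\end{align*}
Then $Z_i\le Z_i^+\le Z$. The pair $(X_i,Z_i)$ depends only on $y_{\Ball(i,2b)}$, while $Z-Z_i^+$ depends only on the other coordinates. Our default rule is
\[
g_i(y)=\tanh y_i+X_i/Z_i^+.
\]
It depends only on $y_{\Ball(i,4b)}$. It is a convex combination of posterior means, so it lies in $[-1,1]$.

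\paragraph{Its error.} In \eqref{eq:Oracle}, let the oracle be told $\theta$ if $\tau<k$, and only that $\tau\ge k$ otherwise. Put $\beta_i(t)=\E_0[X_i^2/Z_i^2]$. Up to $O(N^{-3})$, we may replace $\hat\theta_i$ by its correct value. There are three cases.

On $F_{i,k}$ we have $\tau<k$ and $\hat m_i=m_i^\circ$.

On $\{\tau<k\}\setminus F_{i,k}$, statement \eqref{eq:Null} gives $m_i^\circ=\tanh Y_{t,i}$, and the conditional mean square error is $\E_0[(X_i/Z_i^+)^2]\le\beta_i(t)$. This event forces $k-q\le\tau<k$. Its probability is therefore at most $qp(1-p)^{k-q-1}\le4qp(1-p)^{k-1}$.

Given $\tau\ge k$, the observation has density $(1-p)Z$ against its law under the uniform prior, and $m_i^\circ=\tanh Y_{t,i}+X_i/Z$. The conditional mean square error is at most
\[
\E_0\Big[ZX_i^2\Big(\frac1{Z_i^+}-\frac1Z\Big)^2\Big]
\le\E_0\Big[\frac{X_i^2}{Z_i^2}\,(Z-Z_i^+)\Big]
=\beta_i(t)\,\E_0[Z-Z_i^+]\le2p\,\beta_i(t).
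\]
The equality uses independence of the coordinates under $\E_0$. Altogether,
\begin{equation}\label{eq:Stage}
e_i(t)\le5qp(1-p)^{k-1}\beta_i(t)+O(N^{-3}).
\end{equation}

\paragraph{Integration over a stage.} By Cauchy--Schwarz, $X_i^2\le Z_i\,\lambda\sum_{a'}\Lambda_{a'}u_{a',i}^2$. Also $Z_i\ge1+\lambda\Lambda_{a'}$ whenever $u_{a',i}\ne0$. Hence
\[
\sum_{i\in V}\beta_i(t)\le\sum_{a'\in V}\E_0\,\frac{\lambda\Lambda_{a'}\|u_{a'}\|^2}{1+\lambda\Lambda_{a'}}.
\]
Fix $a'$. Let $\zeta$ be a Bernoulli variable with odds $\lambda$. Draw $x$ from the prior defining $\Lambda_{a'}$ if $\zeta=1$, and uniformly otherwise. In this auxiliary model $Y_t$ has density $(1+\lambda\Lambda_{a'})/(1+\lambda)$, and the posterior odds of $\zeta$ are $\lambda\Lambda_{a'}$. So
\[
\E\big\|\E[x|Y_t,\zeta]-\E[x|Y_t]\big\|^2
=\frac1{1+\lambda}\,\E_0\,\frac{\lambda\Lambda_{a'}\|u_{a'}\|^2}{1+\lambda\Lambda_{a'}}.
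\]
By \eqref{eq:Duncan}, the time integral of the left side is at most $2H(\zeta)\le C\lambda\log N$, where we used $N^{-2}\le\lambda\le N^{-1}$. Summing over $a'$ gives
\[
\int_{\mathcal T_k}\sum_i\beta_i(t)\,\de t\le Cp\log N.
\]
Insert this in \eqref{eq:Stage} and sum over $k$. By \eqref{eq:qp} and $\eps_{n,r}\ge1/N$,
\[
\cE_r(\mu;\infty)\le Cqp\log N+O(1/N)\le C\eps_{n,r}.
\]

Finally, $m^{(r)}(Y_t;t)\to x$ almost surely, by martingale convergence. The same map on paths thus sends $P$ to $\mu$ and the law of $\hat Y$ to $\mu_r^{\gen}$. Data processing and \eqref{eq:Girsanov}, with $T\to\infty$, give $D(\mu\|\mu_r^{\gen})\le\cE_r(\mu;\infty)$. \qed

\section{The role of the covariance: Order visible at high noise}\label{sec:Cov}

\subsection{General targets}

The order in Section~\ref{sec:Codes} is hidden from second moments. The next elementary bound shows that this is necessary. If the covariance has an eigenvalue of order $N$, as in the Gaussian example, then the loss diverges for every $r=o(n)$.

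\begin{proposition}
Assume $\E x=0$ and $\E x_i^4\le1$ for all $i$. Let $\lambda$ be the largest eigenvalue of $\Cov(x)$, and let $w=(2r+1)^d$. Then
\[
\cE_r(\mu;1)\ge\frac{\lambda^2}{32Nw}-\frac18.
\]
\end{proposition}

\begin{proof}
We have $\sum_ie_i(t)=\E\|m(Y_t;t)\|^2-\E\|m^{(r)}(Y_t;t)\|^2$. Linear estimation along a top eigenvector shows that the first term is at least $t\lambda^2/(1+t\lambda)$.

By It\^o's formula (see \cite[Section 4.1]{Mon23}), the martingale $m_i^{(r)}(Y_t;t)$ has quadratic variation rate $\sum_{j\in\Ball(i,r)}\Cov(x_i,x_j|Y_{t,\Ball(i,r)})^2$. This has mean at most $w$, so the second term is at most $Nwt$.

Thus $\sum_ie_i(t)\ge\lambda/4$ for $1/\lambda\le t\le\lambda/(4Nw)$. This interval lies in $[0,1]$ because $\lambda\le N$. Integrating gives the claim, which is trivial if the interval is empty.
\end{proof}

\subsection{Shift-invariant Gaussians}

We return to the example of \cite[Proposition 7.1]{Mon23}, whose total variation statement is for fixed $r$. Starting from the same Fourier calculation, we find its exact range of validity. Let $\rho_*=0.603\ldots$ be the root in $(0,1)$ of $\sin(\pi\rho)=\pi\rho/2$.

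\begin{proposition}\label{prop:Gauss}
Let $d=1$ and $\mu=\normal(0,I+\alpha\one\one^{\sf T})$, with $\alpha>0$ fixed. Assume $w:=2r+1\le n$ and $w/n\to\rho\in[0,1]$. Then $\|\mu-\mu_r^{\gen}\|_{\TV}\to1$ if and only if $\rho\le\rho_*$, and $\|\mu-\mu_r^{\gen}\|_{\TV}\to0$ if and only if $\rho=1$.
\end{proposition}

\begin{proof}
Put $c=1/(1+w\alpha)$. Gaussian conditioning in a window gives
\[
m_i^{(r)}(y;t)=\frac{y_i}{1+t}+\Big(\frac1{c+t}-\frac1{1+t}\Big)\frac1w\sum_{j\in\Ball(i,r)}y_j.
\]
The window average has eigenvalues $f_0=1$ and $f_k=\sin(\pi kw/n)/(w\sin(\pi k/n))$ for $1\le k<n$. By Parseval's identity, $\sum_{k\ne0}f_k^2=n/w-1$. In a real orthonormal eigenbasis, the sampler decouples into scalar linear equations. The output coordinates are independent centered Gaussians with variances
\[
\int_0^\infty\frac{\de s}{(1+s)^{2(1-f_k)}(c+s)^{2f_k}}
=\frac1{1-c}\int_c^1z^{-2f_k}\,\de z=:F(f_k,c),
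\]
where we substituted $z=(c+s)/(1+s)$.

The ratios of generated to target variances are $v_0=(1+w\alpha)/(1+n\alpha)\to\rho$ and $v_k=F(f_k,c)$ for $k\ne0$. The Hellinger affinity $\mathcal A$ of the two laws satisfies
\[
\mathcal A=\prod_k\cosh\big(\tfrac12\log v_k\big)^{-1/2},\qquad
1-\mathcal A\le\|\mu-\mu_r^{\gen}\|_{\TV}\le\sqrt{1-\mathcal A^2}.
\]
The factor $k=0$ shows that $\mathcal A\to0$ if $\rho=0$, and that $\limsup\mathcal A<1$ if $\rho<1$. If $0<\rho\le\rho_*$, then $c\to0$ and $f_1\to\sin(\pi\rho)/(\pi\rho)\ge1/2$. Fatou's lemma gives $v_1\to\infty$, so again $\mathcal A\to0$.

Now let $\rho>\rho_*$. Then $f_1=f_{n-1}$ has a limit below $1/2$. For $2\le k\le n-2$, we have $|f_k|\le1/(w\sin(2\pi/n))\to1/(2\pi\rho)<1/2$. So, for some $\eps>0$, eventually $f_k\in[-1,1/2-\eps]$ for all $k\ne0$. On this interval $\log F(\cdot,c)$ is Lipschitz, uniformly in $c\le1/2$, and it vanishes at zero. Using $\cosh u\le e^{u^2/2}$, we get
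\[
-16\log\mathcal A\le\sum_k(\log v_k)^2\le(\log v_0)^2+C_\rho\,(n/w-1).
\]
The right side is bounded, and it tends to zero if $\rho=1$.
\end{proof}

\begin{remark}[Untrained denoisers]\label{rem:Heat}
The same target can be generated to any accuracy with $r=1$, if we give up on the loss. Use the drift
\[
\hat m_i(y;t)=\frac{y_i}{1+t}+\one_{\{t\le\eps\}}\big(\gamma y_i+\gamma'(y_{i+1}-2y_i+y_{i-1})\big).
\]
The output variance in mode $k$ is
\[
\int_0^\infty(1+s)^{-2}\exp\big\{2(\eps-s)_+\big(\gamma-4\gamma'\sin^2(\pi k/n)\big)\big\}\,\de s.
\]
Choose $\gamma$ so that this equals $1+n\alpha$ for $k=0$. Then choose $\gamma'$ so large that the exponent is nonpositive for all $k\ne0$. These variances lie in $[1/(1+\eps),1]$, so the output converges to $\mu$ in total variation as $\eps\to0$. A lower bound that covers all denoisers with window $r$ therefore cannot be stated in terms of the output alone.
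\end{remark}

\appendix

\section{Random codes: Proof of Lemma \ref{lem:Codes}}\label{app:Codes}

An earlier observation can be simulated from a later one, site by site. It therefore suffices to prove $(i)$ at the right endpoint of $\mathcal T_k$, and $(ii)$ at the left endpoint. Claim $(i)$ is trivial for $k\ge2K$, and claim $(ii)$ is trivial for $k\le1$. This leaves $O(NK)=O(N^2)$ conditions, all at times $t\in[1,4]$.

Draw all entries of all words as independent uniform signs. We show that each total variation distance, and each error probability, has expectation at most $N^{-6}$. Their sum is then at most $N^{-3}$ for some choice of lists.

\subsection{The information density}

For $c\in\{\pm1\}^A$ and $y\in\R^A$, define
\[
\imath(c,y)=\sum_{l\in A}\psi(c_ly_l),\qquad\psi(u)=u-\log\cosh u.
\]
Then $e^{\imath(c,y)}$ is the likelihood ratio of the input $c$ against a uniform input. Its average over $c$ is one for every $y$.

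Suppose that $y=tc+\sqrt tG$, with $G$ a standard Gaussian vector. Then $\E\imath=|A|\sI(t)$. Since $|\psi'|\le2$ and $t\le4$, the variable $\imath$ is a $4\sqrt{|A|}$-Lipschitz function of $G$. The derivative $\sI'(t)$ is half the minimum mean square error for a uniform sign \cite{GSV05}, so $c_0:=\min_{[1,4]}\sI'>0$. Put $\gamma=c_0|A|/(6K)$. Since $|A|\ge b^d\ge\log N$, Gaussian concentration and a small enough choice of $c_1$ give
\begin{equation}\label{eq:Conc}
\prob\big(|\imath-\E\imath|\ge\gamma\big)\le2e^{-\gamma^2/(32|A|)}\le N^{-20},\qquad\gamma\ge40\log N.
\end{equation}
The same tail bound holds if one term of $\imath$ is replaced by a constant.

Let $M=M_{A,\tau}$ and $j=\tau+h(A)$. If $j\ne k$, then $t_j$ is at distance at least $1/(2K)$ from $\mathcal T_k$. Hence $|A|\,|\sI(t_j)-\sI(t)|\ge3\gamma$, and
\begin{equation}\label{eq:Gap}
\log M\ge|A|\sI(t)+3\gamma\ \text{ if }j>k,\qquad
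\log M\le|A|\sI(t)-2\gamma\ \text{ if }j<k.
\end{equation}

\subsection{Cells above the current level}

We use the standard soft covering argument \cite{Hay06,Cuf13}. Given $\theta$, the cells are independent. It suffices to bound the total variation distance in each cell of level greater than $k$, and to sum.

The observation in such a cell has density $M^{-1}\sum_{c\in\mathcal C_{A,\tau}}e^{\imath(c,y)}$ against the reduced model. If the cell contains $i$, we append $x_i$ to the observation. The same formula then holds with the factor for site $i$ replaced by twice the indicator that the word agrees with $x_i$. In both cases $\E\imath\le|A|\sI(t)+\log2$ when the observation comes from $c$.

Split the sum according to whether $\imath\le\log M-\gamma$. For each fixed observation, the first part has variance at most $e^{-\gamma}$ over the random list. The mean of the second part, over the list and the observation, is the probability that $\imath>\log M-\gamma$ when the observation comes from $c$. By \eqref{eq:Conc} and \eqref{eq:Gap}, this probability is at most $N^{-20}$.

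The expected total variation distance in one cell is thus at most $\frac12e^{-\gamma/2}+N^{-20}\le2N^{-20}$. There are at most $N$ cells, which gives the required bound for $(i)$.

\subsection{Cells below the current level}

Consider all triples $(a',\tau',A)$ with $A+a'\subseteq\Ball(i,r)$ and $\tau'+h(A)<k$. There are at most $N^3$ of them. Say that a word $c\in\mathcal C_{A,\tau'}$ \emph{passes} at this triple if
\[
\imath(c,Y_{t,A+a'})\ge\log M_{A,\tau'}+\gamma.
\]
Let $\hat\theta_i=(a',\tau')$ for the first triple at which some word passes, and let $\hat\theta_i=*$ if there is none.

Condition on $\theta$ and on the positions, within their lists, of the words used to form $x$. Averaged over the lists, $x$ is uniform on $\{\pm1\}^V$, and the unused words are independent of $(x,Y_t)$. There are three sources of error.

First, on $F_{i,k}$, a correct word might fail to pass at its correct position. By \eqref{eq:Conc} and \eqref{eq:Gap}, this has probability at most $N^{-20}$.

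Second, an unused word might pass. For such a word $\E e^{\imath}=1$. Markov's inequality and a union bound over the list give probability at most $e^{-\gamma}\le N^{-20}$ per triple.

Third, a used word might pass at a shift $a'\ne a$. Since $\psi(u)\le u$, this requires
\[
t\sum_{l\in A}x_{l+a}x_{l+a'}+\sum_{l\in A}x_{l+a}W_{t,l+a'}\ge|A|\sI(1).
\]
The first sum has mean zero. It depends on at most $2|A|$ independent signs, each of which changes it by at most $4$. The second sum is $\normal(0,t|A|)$. By the bounded differences inequality, the probability is at most $2e^{-c_2|A|}$ for a constant $c_2>0$. This is at most $N^{-20}$, because $|A|\ge b\ge(\log n)^2/9$.

Off $F_{i,k}$, no triple has $(a',\tau')=\theta$. So $\hat\theta_i$ is correct whenever none of these three events occurs. The expected error probability is $O(N^{-17})$, which gives the required bound for $(ii)$. \qed

\end{document}
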